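# EXACT LIMITS OF THE GLIVENKO–CANTELLI THEOREM FOR LINEAR FORMS IN INDEPENDENT VARIABLES

Claude

*Autonomous unpublished manuscript*

Let $F=(F_1,\dots,F_k)$ be a system of distribution functions, and let $X^1,\dots,X^k$ be independent variables with these distributions. For $q\in\mathbb R^k$ put $F(x\mid q)=P\{\sum q_iX^i<x\}$. We measure the distance between two systems by

$$\Delta(F,G)=\sup_q\,\sup_x\,|F(x\mid q)-G(x\mid q)|. \tag{1}$$

Open half-spaces are pointwise limits of rational ones, so $q$ and $x$ may be taken rational. Wolfowitz [1] proved that, for fixed $k$, the empirical distribution function of $n$ observations on $\sum q_iX^i$ converges almost surely to $F(x\mid q)$, uniformly in $x$ and $q$. We determine how far this can be carried when $k$ is large and any estimator is allowed.

For each $i$ let $X^i_1,\dots,X^i_{n_i}$ be independent observations from $F_i$, with empirical distribution function $F_i^*$. Put $F^*=(F_1^*,\dots,F_k^*)$, so that $F^*(x\mid q)$ is a convolution of rescaled empirical distributions. Everything will depend on the number

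$$V=\sum_{i=1}^k \frac1{n_i}. \tag{2}$$

The letter $C$ denotes absolute constants, not always the same.

For the lower bound, suppose that the indices are divided into blocks. Indices in one block have the same distribution and share one sample. The samples of different blocks are independent.

**Theorem 1.** *In this situation let $F$ be any system in which no $F_i$ has a jump exceeding $9/10$. Let $\mathcal N$ consist of the systems $G$, constant on blocks, with*

$$\Big|\frac{dG_i}{dF_i}-1\Big|\le\frac12,\qquad \int\Big(\frac{dG_i}{dF_i}-1\Big)^2dF_i\le\frac1{n_i}.$$

*Then every estimator $T(x\mid q)$ satisfies*

$$\sup_{G\in\mathcal N}E_G\sup_{q,x}|T(x\mid q)-G(x\mid q)|\ \ge\ 2^{-14}\min(1,\sqrt V). \tag{3}$$

The next theorem shows that this order is attained.

**Theorem 2.** *For arbitrary $F_1,\dots,F_k$, and whatever the dependence between the $k$ samples,*

$$E\,\Delta(F,F^*)^4\le CV^2. \tag{4}$$

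For a single population we also find the exact range of almost sure convergence. If $F$ and $G$ are distribution functions, write $\Delta_k(F,G)$ for the distance (1) between the systems which repeat them $k$ times.

**Theorem 3.** *Let $X_1,X_2,\dots$ be independent with a nondegenerate distribution function $F$, and let $F_N^*$ be the empirical distribution function of the first $N$. Let $k(N)$ be nondecreasing. Then $\Delta_{k(N)}(F,F_N^*)\to0$ with probability one if and only if*

$$\sum_{r=1}^\infty\exp\{-\epsilon\,2^r/k(2^r)\}<\infty\qquad\text{for every }\epsilon>0. \tag{5}$$

*In particular convergence holds if $k(N)=o(N/\log\log N)$, and fails if $\liminf k(N)N^{-1}\log\log N>0$.*

The array in [1] consists of $k$ independent samples of size $n$, so that $V=k/n$. The theory of Vapnik and Chervonenkis bounds the mean error of Wolfowitz's estimator by $C\sqrt{k/n}$ (see [2], [3]). By Theorem 1, knowing that the coordinates are independent cannot improve this order near any continuous system.

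If the $F_i$ are known to be equal, the $nk$ observations may be pooled, and then $V=1/n$. The dimension disappears. By (4) and the Borel–Cantelli lemma, the pooled estimator converges almost surely however fast $k$ grows with $n$.

The earlier upper bounds known to us are weaker. Replacing one factor of the convolution at a time and using [4] gives $C\sum n_i^{-1/2}$. Cai and Daskalakis [5] and Holzman, Moran and Shlimovich [6] obtain the corresponding rate $k/\sqrt n$ for much larger classes of sets. The paper [6] also has a lower bound on the sample size, linear in $k$, for two-valued variables and the class of all events. For independent samples, grouping those of comparable size and using [3] gives $C\sqrt{V\log 2k}$, which is of no use for infinitely many variables.

For one sample of size $N$, these methods give $k/\sqrt N$ where the true order is $\sqrt{k/N}$. The latter order is familiar for subsampling a single statistic [7], [8]. The boundary $N/\log\log N$ appears in the work of Arcones and Giné [9] on the bootstrap of the mean in domains of attraction. Here all coefficients are treated at once, and there is no condition on tails.

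We begin with four lemmas. The first serves the lower bounds and the others the upper bounds. Throughout, $\tau(y)=\max(-1,\min(1,y))$.

**Lemma 1.** *Let $w_i>0$ and $\sum w_i=1$. Suppose that every jump of $F_i$ is less than $1-w_i/16$. There are functions $h_i$, depending only on $F_i$ and $w_i$, with*

$$|h_i|\le2,\qquad\int h_i\,dF_i=0,\qquad\int h_i^2\,dF_i\le w_i/16,$$

*which have the following property. Put $dF_i^\theta=(1+\theta h_i)\,dF_i$. If $-\frac14\le\theta<\theta'\le\frac14$, and if $G_i=F_i^\theta$ and $G_i'=F_i^{\theta'}$ for all $i$ in a set $A$, then*

$$\Delta(G,G')\ge\frac{\theta'-\theta}{384}\sum_{i\in A}w_i. \tag{6}$$

**Proof.** Let $m_i$ be a median of $F_i$, and let $Y_i=(X^i-m_i)/b_i$. As $b_i$ runs from $0$ to $\infty$, $E\tau(Y_i)^2$ passes continuously from $P\{X^i\ne m_i\}$ to $0$. Choose $b_i$ so that it equals $w_i/16$. Put $h_i=\tau(Y_i)-E\tau(Y_i)$ and $v_i=Eh_i^2$. Zero is a median of $\tau(Y_i)$, and a mean is within one standard deviation of a median. Hence

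$$w_i/32\le v_i\le w_i/16 .$$

Let $S=\sum_AY_i$, $c=\sum_AE\tau(Y_i)$, and $\psi(y)=3\tau((y-c)/3)$. Write $P_t$ and $E_t$ when the $X^i$ have the distributions $F_i^t$, where $|t|\le\frac14$. Then

$$\frac d{dt}E_t\psi(S)=\sum_{i\in A}E_t\,\kappa_i(S-Y_i),\qquad \kappa_i(s)=\operatorname{Cov}_0\big(\psi(s+Y_i),\tau(Y_i)\big). \tag{7}$$

Two nondecreasing functions of one variable have nonnegative covariance, so $\kappa_i\ge0$. If $|s-c|\le2$, then $\psi(s+y)-\tau(y)$ is also nondecreasing in $y$, and so $\kappa_i(s)\ge v_i$.

The densities $1+th_j$ are at most $3/2$. Hence, with $P_t$-probability at least $1-3/32$, we have $S-Y_i=\sum_{j\in A,\,j\ne i}\tau(Y_j)$. The last sum has variance at most $3/32$, and its mean differs from $c$ by at most $1/64+1/4$. Chebyshev's inequality gives $P_t\{|S-Y_i-c|\le2\}\ge\frac12$.

Thus (7) is at least $\sum_Aw_i/64$. Since $\psi$ has total variation $6$, and $S$ is a linear form plus a constant, integration in $t$ gives (6). ∎

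**Lemma 2.** *Let $Y_1,\dots,Y_k$ be arbitrary independent real variables with sum $S$. Fix $z$, and put $g_i(y)=P\{S-Y_i+y<z\}$. Then*

$$\sum\operatorname{Var}g_i(Y_i)\le\tfrac14. \tag{8}$$

*Let $\Lambda(r)=\min(r^2,|r|)$. For every $M\ge1$ there are intervals $J_i$, possibly single points, and affine functions $L_i$ such that*

$$\sum P\{Y_i\notin J_i\}\le M,\qquad \sum E\big[\Lambda(g_i(Y_i)-L_i(Y_i));\,Y_i\in J_i\big]\le CM^{-1/5}. \tag{9}$$

For sums of random signs with small weights, a related fact is that the first-order Fourier coefficients of a half-space are nearly proportional to its weights [10]. The separation of large and small terms below follows Kolmogorov [11].

**Proof.** Let $f$ be the indicator of $\{S<z\}$. The variables $g_i(Y_i)-Ef$ are projections of $f-Ef$ on mutually orthogonal subspaces. This gives (8).

We may translate the $Y_i$ so that each has median zero. If $\sum P\{Y_i\ne0\}\le M$, take $J_i=\{0\}$ and $L_i=g_i(0)$. Otherwise a common change of scale makes $\sum E\tau(Y_i)^2=M$. Take every $J_i$ equal to $J=[-1,1]$. The first part of (9) then holds.

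Esseen's concentration inequality [12] states that $S$ falls in any given interval of unit length with probability at most $C(\sum E\tau(\tilde Y_i)^2)^{-1/2}$, where $\tilde Y_i$ is the difference of two independent copies of $Y_i$. Since $P\{|\tilde Y_i|\ge u\}\ge\frac12P\{|Y_i|\ge u\}$, it follows that

$$P\{|S-z|\le M^{3/10}\}\le CM^{-1/5}. \tag{10}$$

Let $\Psi(r)=\int_0^r\tau$. Choose an affine $L_i$ which minimizes $E[\Psi(g_i(Y_i)-L_i(Y_i));Y_i\in J]$. A minimum exists because $\Psi(r)\ge|r|-\frac12$ and the space of competitors has finite dimension. Put $h_i=\tau(g_i-L_i)1_J$. Differentiation at the minimum gives

$$Eh_i(Y_i)=0,\qquad EY_ih_i(Y_i)=0. \tag{11}$$

Let $R$ be the second sum in (9), and let $a=\sum Eh_i(Y_i)^2$. Since $\Lambda(r)=r\tau(r)\ge\tau(r)^2$, we obtain from (11) and (8)

$$a\le R=\sum Eh_i(Y_i)g_i(Y_i)\le\tfrac12\sqrt a .$$

In particular $a\le\frac14$.

Let the $Y_i'$ be independent, with densities $1+h_i/2$ relative to the laws of the $Y_i$. Let $S'$ be their sum. In the expansion of $\prod(1+h_i(Y_i)/2)$ the terms are orthogonal. Those of degree at least two have total squared norm at most $e^{a/4}-1-a/4\le(a/4)^2$. Therefore

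$$P\{S'<z\}-P\{S<z\}\ge R/2-a/4\ge R/4. \tag{12}$$

It remains to bound the left side. The laws of $Y_i$ and $Y_i'$ agree outside $J$. Couple them, independently for different $i$, so that either they are equal and outside $J$, or both lie in $J$ and are conditionally independent. Condition on the set $B$ of indices of the second kind, and on the values of the other variables.

By (11), $S$ and $S'$ have the same conditional mean. Let $v$ and $v'$ be their conditional variances. The centered summands are bounded by $2$, so Schwarz's inequality gives

$$\tfrac12v\le v'\le\tfrac32v,\qquad|v'-v|\le\sqrt{Hv},\qquad H=\sum_{i\in B}E[h_i(Y_i)^2\mid Y_i\in J].$$

Here $EH=a\le\frac14$.

Suppose $v>M^{2/5}$. The Berry–Esseen theorem puts each conditional distribution function within $Cv^{-1/2}$ of the corresponding normal one. The two normal distribution functions differ by at most $C|v'/v-1|$. So the conditional probabilities of $\{S<z\}$ and $\{S'<z\}$ differ by at most $C(1+\sqrt H)M^{-1/5}$.

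Suppose $v\le M^{2/5}$. By Chebyshev's inequality, $|S-S'|>M^{3/10}$ has conditional probability at most $3M^{-1/5}$. Outside this event, $\{S<z\}$ and $\{S'<z\}$ can differ only on the event in (10).

Taking expectations, we find that the left side of (12) is at most $CM^{-1/5}$. ∎

We now pass to the scale of quantiles. Let $x_i(u)$, $0<u<1$, be the quantile function of $F_i$, and let $\lambda$ be Lebesgue measure on $(0,1)$. Let $\rho_i$ be the least integral power of $2$ which is at least $1/(n_iV)$. Then $\rho_i\le1$ and $\sum\rho_i\le2$. For $j\ge0$ put

$$I_{ij}=[2^j\rho_i,\ 1-2^j\rho_i),$$

which is empty when $2^j\rho_i\ge\frac12$.

For a function $g$ on $(0,1)$, let $\sigma(g)$ be its standard deviation under $\lambda$. Let $e_{ij}(g)$ be its distance in $L^2(I_{ij},\lambda)$ from the affine functions of $x_i$. Thus $e_{ij}\le\sigma$. For $g=(g_1,\dots,g_k)$ define the seminorm

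$$\|g\|_*=\Big(\sum_i\sigma(g_i)^2\Big)^{1/2}+\max_{j\ge0}\,2^{j/20}\Big(\sum_i\rho_i^{1/3}e_{ij}(g_i)^{4/3}\Big)^{3/4}. \tag{13}$$

Let $\mathcal K$ be the class of $k$-tuples of monotone functions, with values in $[0,1]$, for which $\|g\|_*<C_0$. The absolute constant $C_0$ is fixed by the next lemma.

**Lemma 3.** *If $C_0$ is large enough, then for all probability measures $\mu_1,\dots,\mu_k$ on $(0,1)$, and all $q$ and $z$, there is a $g\in\mathcal K$ such that*

$$(\mu_1\times\dots\times\mu_k-\lambda^k)\Big\{\sum q_ix_i(u_i)<z\Big\}=\sum_i\int g_i\,d(\mu_i-\lambda). \tag{14}$$

**Proof.** For $0\le t<1$ let the $U_i$ be independent with laws $(1-t)\lambda+t\mu_i$. Put $Y_i=q_ix_i(U_i)$, $S=\sum Y_i$, and

$$g_i^t(u)=P\{S-Y_i+q_ix_i(u)<z\}.$$

The derivative of $P\{S<z\}$ in $t$ is $\sum\int g_i^t\,d(\mu_i-\lambda)$. Hence (14) holds with $g_i=\int_0^1g_i^t\,dt$. This function is monotone, in a direction fixed by the sign of $q_i$. By Minkowski's inequality it is enough to show that

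$$\|g^t\|_*\le C(1-t)^{-3/4}. \tag{15}$$

The law of $U_i$ dominates $(1-t)\lambda$. So (8) gives $\sum\sigma(g_i^t)^2\le(1-t)^{-1}$. For any set $A$ of indices, Hölder's inequality gives

$$\Big(\sum_A\rho_i^{1/3}e_{ij}^{4/3}\Big)^{3/4}\le\Big(\sum_A\rho_i\Big)^{1/4}\Big(\sum_Ae_{ij}^2\Big)^{1/2}, \tag{16}$$

where $e_{ij}=e_{ij}(g_i^t)$. This settles the first term of (13) and the case $j=0$.

For $j\ge1$ apply Lemma 2 with $M=2^{j/2}$. The set $Q_i=\{u:q_ix_i(u)\in J_i\}$ is an interval. Put

$$r_i=g_i^t-L_i(q_ix_i),\qquad\alpha_i=1-\lambda(Q_i),\qquad\beta_i=\int_{Q_i}\Lambda(r_i)\,d\lambda .$$

By (9),

$$\sum\alpha_i\le\frac{2^{j/2}}{1-t},\qquad\sum\beta_i\le\frac{C2^{-j/10}}{1-t}.$$

Call $i$ exceptional if $\alpha_i+\beta_i\ge2^{j-1}\rho_i$. The sum of $\rho_i$ over these indices is at most $C2^{-j/2}/(1-t)$. For them, (16) is therefore at most $C2^{-j/8}(1-t)^{-3/4}$.

If $i$ is not exceptional, then $Q_i\supset I_{i,j-1}$. Moreover $|L_i(q_ix_i)|<2$ on $I_{ij}$. Otherwise monotonicity would give $|L_i(q_ix_i)|\ge2$, and hence $|r_i|\ge1$, on a subinterval of $I_{i,j-1}$ of length $2^{j-1}\rho_i$. This would force $\beta_i\ge2^{j-1}\rho_i$.

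Consequently $|r_i|\le3$ on $I_{ij}$, and $e_{ij}^2\le3\beta_i$. For the indices which are not exceptional, (16) is thus at most $C2^{-j/20}(1-t)^{-1/2}$. This proves (15). ∎

**Lemma 4.** *Suppose $V\le1$. For each $i$ let $\mu_i$ be the empirical measure of $n_i$ independent uniform variables, and let $\nu_i=\mu_i-\lambda$. Put*

$$Z=\sup_{g\in\mathcal K}\Big|\sum_i\nu_i(g_i)\Big| .$$

*Then $EZ^4\le CV^2$, whatever the joint law of the $\mu_i$.*

**Proof.** A monotone function is an everywhere limit of monotone step functions with rational values and rational points of jump. The seminorm (13) is continuous in $L^2$. So $Z$ is a supremum over a fixed countable subclass of $\mathcal K$.

Fix $i$ and omit it from the notation. Put $p_j=2^j\rho$, and note that $n\rho\ge1$. We shall construct nonnegative variables $\zeta,\xi_0,\xi_1,\dots$, with fourth moments at most $C$, such that

$$\sqrt n\,|\nu(g)|\le\zeta\,(\sqrt\rho+\sigma(g))+\sum_{j\ge0}2^{j/40}\xi_j\,e_j(g) \tag{17}$$

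for all monotone $g$ with values in $[0,1]$. We use three elementary facts.

First, if $\varphi$ is monotone, then

$$\sup_{I_{j+1}}|\varphi|\le p_j^{-1/2}\|\varphi\|_{L^2(I_j)}. \tag{18}$$

Indeed, for $u\in I_{j+1}$ we have $|\varphi|\ge|\varphi(u)|$ on one of the two parts into which $u$ divides $I_j$. Each part has length at least $p_j$.

Second, if $\|\varphi\|_2\le1$ and $|\varphi|\le\sqrt n$, then $E(\sqrt n\,\nu(\varphi))^4\le C$. Take an orthonormal basis, of at most two elements, for the affine functions of $x$ in $L^2(I_j)$. By (18) this bound applies to their restrictions to $I_{j+1}$. So there is a variable $\eta_j$ with $E\eta_j^4\le C$ and

$$\sqrt n\,|\nu(A1_{I_{j+1}})|\le\eta_j\|A\|_{L^2(I_j)} \tag{19}$$

for every affine function $A$ of $x$.

Third, let $K$ be an interval of length $|K|\ge1/n$, and let $\omega(K)$ be the supremum of $|\nu(K')|$ over its subintervals. Then

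$$E(\sqrt n\,\omega(K))^4\le C|K|^2. \tag{20}$$

To see this, condition on the number $N$ of observations in $K$. By [4], the uniform error of an empirical distribution function based on $N$ observations has fourth moment at most $CN^{-2}$. Hence

$$E(n\omega(K))^4\le C\,E\big[N^2+(N-n|K|)^4\big]\le Cn^2|K|^2 .$$

Also, if $\varphi$ is monotone on $K$ with average $\varphi_K$, integration over its level sets gives

$$|\nu((\varphi-\varphi_K)1_K)|\le2\,\omega(K)\operatorname{osc}_K\varphi. \tag{21}$$

Now subtract from $g$ its mean. Let $A_j$ be its projection in $L^2(I_j)$ on the affine functions of $x$. We have the finite decomposition

$$g=g1_{(0,1)\setminus I_1}+A_01_{I_1}+\sum_{j\ge0}(A_{j+1}-A_j)1_{I_{j+2}}+\sum_{j\ge0}(g-A_j)1_{I_{j+1}\setminus I_{j+2}}. \tag{22}$$

We bound the contribution of each term to $\sqrt n\,|\nu(g)|$.

The first term lives on one or two intervals, of lengths between $\rho$ and $4\rho$. By (20) and (21) it contributes at most $\sqrt\rho$ times a variable with bounded fourth moment.

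By (19) the second term contributes at most $\eta_0\sigma(g)$. The function $A_{j+1}-A_j$ is the projection of $g-A_j$ in $L^2(I_{j+1})$. So the $j$th term of the first sum contributes at most $\eta_{j+1}e_j(g)$.

For the last sum put $d_j=2^{\lfloor j/20\rfloor}$. If $I_{j+1}$ is not empty, then $I_{j+1}\setminus I_{j+2}$ consists of $4d_j$ dyadic intervals $K$ of length $p_j/d_j\ge1/n$. Replace $g-A_j$ on each $K$ by its average. The resulting step function contributes at most

$$e_j(g)\Big(\sum_Kn\,\nu(K)^2/|K|\Big)^{1/2}.$$

By (20) the second factor has $L^4$ norm at most $C\sqrt{d_j}\le C2^{j/40}$.

Both $g$ and $A_j$ are monotone, and by (18) both are bounded on $I_{j+1}$ by $\sigma(g)p_j^{-1/2}$. So, by (21), the error of the replacement contributes at most

$$8\,\sigma(g)\,p_j^{-1/2}\max_K\sqrt n\,\omega(K).$$

Bounding the fourth power of the maximum by a sum, we see from (20) that the coefficient of $\sigma(g)$ has $L^4$ norm at most $Cd_j^{-1/4}$. These norms are summable in $j$. This proves (17).

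Restore the index $i$. Since $n_i^{-1/2}\le\sqrt{V\rho_i}$, we obtain from (17), (13) and Hölder's inequality

$$Z\le C\sqrt V\Big[\Big(\sum_i\rho_i\zeta_i^4\Big)^{1/4}+\sum_{j\ge0}2^{-j/40}\Big(\sum_i\rho_i\xi_{ij}^4\Big)^{1/4}\Big].$$

Each sum over $i$ has expectation at most $C$, whatever the joint law of its terms. Minkowski's inequality completes the proof. ∎

**Proof of Theorem 1.** We use the method of Assouad [13]. Apply Lemma 1 with $w_i=1/(n_iV)$, and put $\theta=\frac14\min(1,\sqrt V)$. For each sign vector $s$ which is constant on blocks, let $G^s_i=F_i^{s_i\theta}$. Since

$$\theta^2\int h_i^2\,dF_i\le\frac1{256\,n_i}, \tag{23}$$

every $G^s$ belongs to $\mathcal N$.

Put $d(s,s')=\sum_{s_i\ne s_i'}w_i$. One of the sets $\{i:s_i<s_i'\}$ and $\{i:s_i>s_i'\}$ carries at least half of this weight. So (6) gives

$$\Delta(G^s,G^{s'})\ge\theta\,d(s,s')/384 .$$

Given $T$, let $\hat s$ minimize the supremum of $|T(x\mid q)-G^{\hat s}(x\mid q)|$ over rational $q$ and $x$. By the triangle inequality, the error of $T$ under $G^s$ is at least $\theta\,d(\hat s,s)/768$.

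Give the blocks independent fair signs. By (23), under either sign, the law of the sample of a block has $\chi^2$ divergence at most $e^{1/256}-1$ from its law under $F$. The two laws are therefore at total variation distance less than $\frac12$. The other samples carry no information on this sign. Hence $P\{\hat s_i\ne s_i\}\ge\frac14$ for every $i$, and $Ed(\hat s,s)\ge\frac14$. The average error is at least $\theta/3072$, which gives (3). ∎

**Proof of Theorem 2.** Since $\Delta\le1$, we may suppose $V\le1$. After randomizing at the jumps, we can write $X^i_j=x_i(U^i_j)$, where for each $i$ the $U^i_j$ are independent and uniform. Lemma 3, applied to their empirical measures, gives $\Delta(F,F^*)\le Z$. Lemma 4 now gives (4). ∎

**Proof of Theorem 3.** Write $D_N=\Delta_{k(N)}(F,F_N^*)$ and $n=2^r$. Since coefficients may vanish, $\Delta_k$ is nondecreasing in $k$.

Suppose first that (5) holds, and put $k=k(n)$. Then $k/n\to0$. Write $X_j=x(U_j)$ with independent uniform $U_j$. Form $\mathcal K$ with every $n_i$ equal to $n$, and let $f=k^{-1}\sum g_i$, where $g$ ranges over the countable subclass used in Lemma 4. These functions take values in $[0,1]$ and have variance at most $C/k$. Put

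$$W_N=\sup_f\Big|\sum_{j\le N}\big(f(U_j)-Ef(U_j)\big)\Big| .$$

By Lemma 3, $D_N\le2kW_N/n$ for $n/2<N\le n$. By Lemma 4, $EW_n\le C\sqrt{n/k}$ for large $r$.

Talagrand's inequality (see [14]) states that, for a countable class with values in $[0,1]$ and variances at most $v$,

$$P\{W_n>2EW_n+C(\sqrt{nvy}+y)\}\le e^{-y}.$$

Take $y=\epsilon n/k$ with $0<\epsilon<1$. Since $EW_N\le EW_n$ for $N\le n$, Ottaviani's maximal inequality [3] gives, for large $r$,

$$P\Big\{\max_{n/2<N\le n}D_N>C\sqrt\epsilon\Big\}\le2e^{-\epsilon n/k}.$$

By (5) and the Borel–Cantelli lemma, $D_N\to0$ almost surely.

Suppose now that the series diverges for some $\epsilon$, which we may take at most $1/16$. Then $k(N)\to\infty$. Put $\theta=\sqrt\epsilon$, $a=\theta/2304$, and $k=\min(k(n),\lfloor\eta n\rfloor)$, with $\eta>0$ to be chosen. Since $F$ is nondegenerate, Lemma 1 applies for large $r$ with $w_i=1/k$. Let $G=F^\theta$. Then $(F+G)/2=F^{\theta/2}$, so that

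$$\Delta_k\big(F,(F+G)/2\big)\ge3a. \tag{24}$$

Let $H$ be the empirical distribution function of $X_{n+1},\dots,X_{2n}$, and let $B_r=\{\Delta_k(H,G)\le a\}$. By Theorem 2 we can fix $\eta$ so small that $B_r$ would have probability at least $\frac12$ if these observations came from $G$. Schwarz's inequality, applied to the likelihood ratio, then shows that under $F$

$$P(B_r)\ge\tfrac14\big(1+\theta^2/(16k)\big)^{-n}\ge\tfrac14e^{-\epsilon n/k}.$$

These probabilities have infinite sum, and the $B_r$ are independent. So almost surely infinitely many of them occur.

Now $F_{2n}^*=(F_n^*+H)/2$. Condition on the component of this mixture from which each term of a linear form is drawn. Since the uniform distance is subadditive under convolution, we obtain

$$\Delta_k\big(F_{2n}^*,(F+G)/2\big)\le\Delta_k(F_n^*,F)+\Delta_k(H,G).$$

On $B_r$, this and (24) give $D_n+D_{2n}\ge2a$. Hence $\limsup D_N\ge a$ almost surely. ∎

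The argument may be summarized as follows.

A) Unless it is almost constant, each variable can be rescaled so that its truncation carries a prescribed share of the spread of the sum. Monotone changes in the distributions, each too small to be detected from its sample, then act together without cancellation (Lemma 1).

B) The effect of one term on the distribution of a sum is, on average over the terms, nearly affine away from the tails (Lemma 2). Otherwise one could move the distribution of the sum while fixing the large terms and the means of the small ones.

C) The unknown $F_i$ therefore matters mainly through its tails and its truncated means. The remaining contributions decrease geometrically from one scale of quantiles to the next (Lemmas 3 and 4). This is why the errors add in squares, with no logarithmic loss.

We close with three remarks on the scope of the results.

a) There may be infinitely many variables, with $q$ ranging over all finitely supported sequences. Theorem 2 extends by monotone convergence. For independent samples, Theorem 1 extends by perturbing only the first $k$ distributions and letting $k\to\infty$. Thus, from independent samples, all these forms can be estimated consistently, uniformly over the populations, if and only if $\sum_1^\infty1/n_i\to0$. For example, $n_i=ni^2$ gives an error of order $n^{-1/2}$.

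b) The samples in Theorem 2 may overlap, or may be the columns of a table with dependent coordinates. In the latter case $F(x\mid q)$ is the distribution which the form would have if the coordinates were independent.

c) Independence within each sample was used in Lemma 4, and the order of the real line was used throughout. We make no claim for the stationary sequences and vector variables mentioned at the end of [1].
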